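# A Short Proof of Identifiability for Linearly-Mixed Causal Representations under Multi-Node Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

A do-intervention makes its targets constant, and linear mixing tends to conceal this. Bing, Ninad, Wahl and Runge (2024) turned this observation into an identifiability theorem: under sufficiently diverse multi-node interventions, an injective linear image of the latent variables is disentangled whenever it has, on average, no more non-constant coordinates than the latents. Their proof extracts a permutation from a determinant, compares supports along it, and treats rectangular matrices by a separate exchange argument. We give a proof that needs none of these steps. A dimension count shows that the coordinates of a sparse representation cannot cancel one another, and the theorem then follows from a chain of two implications. The argument covers square and rectangular matrices at once. For two or more latents, it also shows that all redundant coordinates are zero.

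## 1 Introduction

The variables in which a system has a simple causal description are rarely the ones that get measured. *Causal representation learning* asks when the former can be recovered from the latter (Schölkopf et al., 2021). Recovery needs additional structure, and two common sources of it are interventions (Ahuja et al., 2023) and sparsity (Lachapelle et al., 2022, 2023).

Bing et al. (2024, Theorem 5) combine the two. They count the coordinates that vary in each interventional environment, and show that keeping the average count at its ground truth value rules out mixing. Their proof follows a widely used pattern: first match learned coordinates to true ones through a nonzero term of a determinant, then eliminate the matrix entries outside this matching.

In this work, we prove their theorem without constructing a matching. We observe that the true latents are *cancellation-free*: a linear combination of them is constant only if each variable occurring in it is constant. Sparsity passes this property on to the learned representation. Constancy then travels from true variables to learned ones and back, so any mixing would produce two true variables that the interventions fail to separate.

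The **main contributions** are:

1. A short, self-contained proof of the full theorem (Appendices A.1 and A.2). Its main tool is that a spanning family is at least as large as a basis.
2. A converse and a sharper conclusion from the same argument (Corollary 7).
3. An example showing that the non-degeneracy condition of Bing et al. must be understood within each environment, which is how their proof uses it (Appendix B).

## 2 Motivating Example

The mechanism is already visible with two variables.

**Example 1.** Let $Z_1:=\eta_1$ and $Z_2:=Z_1^2+\eta_2$, with independent standard Gaussian noises, and consider the mixture $\hat{\mathbf Z}=(Z_1,\,Z_1+Z_2)$.

| Environment | $\mathbf Z$ | $\hat{\mathbf Z}$ |
|---|---|---|
| $\mathrm{do}(Z_1=0)$ | $(0,\eta_2)$ | $(0,\eta_2)$ |
| $\mathrm{do}(Z_2=0)$ | $(\eta_1,0)$ | $(\eta_1,\eta_1)$ |

In the second environment, $Z_2=\hat Z_2-\hat Z_1$ is constant because two varying coordinates cancel. The mixture pays for this cancellation with an extra varying coordinate.

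This cost could not have been avoided. If neither representation admitted cancellation, the identities $Z_2=\hat Z_2-\hat Z_1$ and $\hat Z_2=Z_1+Z_2$ would give

$$Z_2\text{ constant}\ \Longrightarrow\ \hat Z_2\text{ constant}\ \Longrightarrow\ Z_1\text{ constant},$$

whereas the second environment fixes $Z_2$ and lets $Z_1$ vary. The general proof uses the same chain.

## 3 Disentanglement from the Absence of Cancellation

This section recalls the setting of Bing et al. (2024), defines the property on which our proof rests, and states the results.

### 3.1 Problem Setting

**Notation.** Random vectors are rows, and $[d]=\{1,\dots,d\}$. A random variable is called *constant* if it is almost surely constant, that is, if its variance is zero. Infinite variance counts as nonzero, so no moment conditions are needed.

**Data Generating Process.** The latents $\mathbf Z=(Z_1,\dots,Z_d)$ follow an acyclic structural causal model (SCM)

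$$Z_j:=f_j(Z_{\mathrm{Pa}_j},\eta_j),\qquad j\in[d],$$

with jointly independent, non-constant noises. We number the variables in a causal order, so that $\mathrm{Pa}_j\subseteq[j-1]$. An environment $e$ replaces the equations of a set of *targets* by constants, and $\mathbf Z^e$ denotes the resulting vector. In particular, $Z^e_j$ is a function of $\eta_1,\dots,\eta_j$. A random environment $E$ has law $P_E$, which need not be discrete.

A representation is a vector $\hat{\mathbf Z}=\mathbf Z\mathbf L$, where $\mathbf L\in\mathbb R^{d\times m}$ is injective, meaning that it has rank $d$. All environments share this matrix: $\hat{\mathbf Z}^e=\mathbf Z^e\mathbf L$.

**Objective.** The aim is to show that no learned coordinate involves more than one latent.

**Definition 1 (Disentanglement).** $\hat{\mathbf Z}$ is *causally disentangled up to redundancies* if $\hat{\mathbf Z}=\mathbf Z\mathbf L$ almost surely for a matrix $\mathbf L$ with at most one nonzero entry per column and at least $d$ nonzero columns.

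### 3.2 Assumptions

Sparsity is measured by the *variance density* $\lVert\mathbf A\rVert_{\mathrm{Var}}$, the number of non-constant coordinates of a random vector $\mathbf A$. We relate it to the following property.

**Definition 2 (Cancellation-free vector).** $\mathbf A$ is *cancellation-free* if, whenever a linear combination $\sum_j c_jA_j$ is constant, every $A_j$ with $c_j\neq0$ is constant.

Equivalently, the non-constant coordinates of $\mathbf A$ form a linearly independent family in the vector space of random variables modulo constants.

Both assumptions below come from Bing et al. (2024). They state the first in the proof of their Lemma 3, and they apply that lemma within each environment. Appendix B shows that additive noise, or their alternative wording of the condition, can be used in its place.

**Assumption 3 (Non-degeneracy).** In each environment $e$, no untargeted variable $Z^e_j$ is independent of its own noise $\eta_j$.

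**Lemma 4 (No cancellation in the ground truth).** *Under Assumption 3, every $\mathbf Z^e$ is cancellation-free.*

The proof is in Appendix A.1. The second assumption asks the environments to separate each ordered pair of latents.

**Assumption 5 (Coverage).** For all $i\ne j$ in $[d]$, the set of environments $e$ in which $Z^e_j$ is constant and $Z^e_i$ is not has positive $P_E$-probability.

This is Assumption 4 of Bing et al., read element by element. They write it as $\bigcup_{S\in\mathcal S:\,j\notin S}S=[d]\setminus\{j\}$ for all $j$, where $\mathcal S$ is the finite family of sets that occur with positive probability as the index set of the non-constant latents.

### 3.3 Identifiability Result

**Theorem 6 (Bing et al., 2024, Theorem 5).** *In the setting of Section 3.1, let Assumptions 3 and 5 hold. Let $\hat{\mathbf Z}=\mathbf Z\mathbf L$ with $\mathbf L\in\mathbb R^{d\times m}$ of rank $d$. If*

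$$\mathbb E_{P_E}\lVert\hat{\mathbf Z}^E\rVert_{\mathrm{Var}}\ \le\ \mathbb E_{P_E}\lVert\mathbf Z^E\rVert_{\mathrm{Var}},\tag{1}$$

*then $\hat{\mathbf Z}$ is causally disentangled up to redundancies. If moreover $m=d$, then $\mathbf L=\mathbf D\mathbf P$ for an invertible diagonal matrix $\mathbf D$ and a permutation matrix $\mathbf P$.*

The proof, given in Appendix A.2, uses (1) only to show that the learned representation is cancellation-free. The two conditions are in fact equivalent.

**Corollary 7 (Characterization of sparse representations).** *Let $d\ge2$, let Assumptions 3 and 5 hold, and let $\mathbf L$ have rank $d$. The following are equivalent:*

- *(a) Inequality (1) holds.*
- *(b) $\hat{\mathbf Z}^e$ is cancellation-free for $P_E$-almost every $e$.*
- *(c) Deleting the zero columns of $\mathbf L$ leaves a $d\times d$ matrix of the form $\mathbf D\mathbf P$.*

Thus each latent appears exactly once, and the remaining $m-d$ coordinates vanish. Unlike (1), condition (b) refers to the learned representation alone. The corollary is proved in Appendix A.3.

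## 4 Related Work

The proof of Bing et al. (2024) adapts that of Lachapelle et al. (2023, Theorem B.5), whose permutation lemma comes from Lachapelle et al. (2022). Xu et al. (2024) develop a related sparsity principle for masked latents, and remark that a lossless linear encoding cannot be sparser than the ground truth. Matchings obtained from nonzero determinants remain in use in recent work on other models (Zheng et al., 2026; Cao et al., 2026). The table compares the original proof of Theorem 6 with ours.

| Task | Bing et al. (2024) | This work |
|---|---|---|
| Pair true and learned coordinates | Permutation from the Leibniz formula | Not needed |
| Compare variance densities | Express both through supports and compare along the permutation | A spanning family is at least as large as a basis |
| Use coverage | Intersect constraints on column supports | Two implications |
| Treat $m>d$ | Exchange each nonzero column into an invertible submatrix | No separate case |

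We retain two ideas from their proof. Lemma 4 is proved by examining the last variable in the causal order, as is their Lemma 3. Both proofs also use that a nonnegative quantity with nonpositive mean vanishes almost surely.

A second line of work identifies a mixing matrix by intersecting subspaces, as in dictionary learning (Hillar and Sommer, 2015; Garfinkle and Hillar, 2019). Closest to the present setting, Lee et al. (2026) study linear SCMs under the same pairwise separation condition. They note that the rank of each interventional covariance equals the number of untargeted latents, which is the covariance form of Lemma 4 for their model. They then recover the mixing directions by intersecting column spaces across environments. Their results concern this estimator rather than criterion (1). Our proof shares the use of dimension, but forms no intersections.

The last step of our proof resembles the folklore argument that a nonnegative matrix with a nonnegative inverse is a scaled permutation. There, signs exclude cancellation, while here sparsity does. We are not aware of an earlier proof of Theorem 6 along these lines.

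## 5 Discussion

The sparsity bound says that, in almost every environment, the varying learned coordinates form a basis of the span of the latents modulo constants. The true and learned representations then play symmetric roles, and applying Definition 2 once to each gives identifiability.

**Limitations.** The model is that of Bing et al., so the mixing is linear and the interventions fix their targets exactly. The argument concerns population distributions and gives no finite-sample or optimization guarantee.

**Outlook.** The SCM enters only through Lemma 4. The proof therefore applies to any cancellation-free family satisfying Assumption 5, including confounded or cyclic models whose untargeted latents have a joint density. A quantitative version of Definition 2 might extend it to interventions that only make variances small.

## Appendix A. Proofs

### A.1 Auxiliary Lemma

**Lemma 4 (restated).** *Under Assumption 3, every $\mathbf Z^e$ is cancellation-free.*

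*Proof.* Suppose that $\sum_i c_iZ^e_i$ is constant, but $c_j\neq0$ for some non-constant, hence untargeted, $Z_j^e$. Take the largest such $j$. All later terms of the sum are constant, so $Z^e_j$ is almost surely an affine function of $Z^e_1,\dots,Z^e_{j-1}$. It is therefore almost surely a function of $\eta_1,\dots,\eta_{j-1}$, and so independent of $\eta_j$. This contradicts Assumption 3. ∎

### A.2 Proof of Theorem 6

**Theorem 6 (restated).** *Under Assumptions 3 and 5, a matrix $\mathbf L\in\mathbb R^{d\times m}$ of rank $d$ that satisfies (1) has at most one nonzero entry per column and at least $d$ nonzero columns. If $m=d$, then $\mathbf L=\mathbf D\mathbf P$.*

*Proof.* Since $\mathbf L$ has rank $d$, we can set $\mathbf M=\mathbf L^\top(\mathbf L\mathbf L^\top)^{-1}$. Then $\mathbf L\mathbf M=\mathbf I_d$, so in every environment

$$Z^e_j=\sum_{k=1}^m\hat Z^e_k\,M_{kj},\qquad\qquad \hat Z^e_k=\sum_{i=1}^d Z^e_i\,L_{ik}.\tag{2}$$

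*Sparsity excludes cancellation.* Work modulo constants. By (2), the non-constant coordinates of $\mathbf Z^e$ and those of $\hat{\mathbf Z}^e$ span the same space. The former are a basis by Lemma 4. Hence $\lVert\hat{\mathbf Z}^e\rVert_{\mathrm{Var}}\ge\lVert\mathbf Z^e\rVert_{\mathrm{Var}}$, with equality exactly when the latter are a basis too. By (1), equality holds for almost every $e$. So $\hat{\mathbf Z}^e$ is cancellation-free for almost every $e$.

*Constancy propagates.* Let column $k$ of $\mathbf L$ be nonzero. Row $k$ of $\mathbf M$ is the transpose of this column times an invertible matrix, so we can fix $j$ with $M_{kj}\ne0$. Take any $i$ with $L_{ik}\ne0$. Applying Definition 2 to the two sums in (2) gives, for almost every $e$,

$$Z^e_j\text{ constant}\ \Longrightarrow\ \hat Z^e_k\text{ constant}\ \Longrightarrow\ Z^e_i\text{ constant}.$$

Assumption 5 forces $i=j$. Thus column $k$ has exactly one nonzero entry.

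Finally, a $d\times m$ matrix of rank $d$ has at least $d$ nonzero columns and no zero row. For $m=d$, each row and column therefore has exactly one nonzero entry, that is, $\mathbf L=\mathbf D\mathbf P$. ∎

### A.3 Proof of Corollary 7

The first step of Appendix A.2 shows that (a) implies (b).

Assume (b). The second step shows that each column of $\mathbf L$ has at most one nonzero entry. If row $i$ had nonzero entries in columns $k\ne l$, then $L_{il}\hat Z^e_k-L_{ik}\hat Z^e_l=0$. By (b), $\hat Z^e_k=L_{ik}Z^e_i$ would be constant for almost every $e$. Since $d\ge2$, this contradicts Assumption 5. No row is zero, so (c) follows.

Under (c), the two variance densities agree in every environment, which gives (a). ∎

## Appendix B. Details on Non-Degeneracy

This appendix concerns the interpretation of Assumption 3 and is not used in the proofs above.

### B.1 Other Forms of the Assumption

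Bing et al. also describe non-degeneracy by saying that no variable is determined by its parents, and their introduction mentions additive noise. Lemma 4, and with it Theorem 6 and Corollary 7, holds if Assumption 3 is replaced by either of these conditions:

1. In each environment, no untargeted variable is almost surely a function of its parents.
2. Each mechanism has the form $f_j(z,\eta)=g_j(z)+\eta$.

The proof of Lemma 4 only has to exclude that an untargeted $Z^e_j$ is almost surely a function of $Z^e_1,\dots,Z^e_{j-1}$. These variables are independent of $\eta_j$. Given that they take the value $z$, the law of $Z^e_j$ is therefore that of $f_j(z_{\mathrm{Pa}_j},\eta_j)$. If they determined $Z^e_j$, this law would be a point mass for almost every $z$. Its location would depend only on $z_{\mathrm{Pa}_j}$, contradicting condition 1. Under condition 2, the law is a translate of that of the non-constant $\eta_j$, so it is never a point mass.

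### B.2 Observational Non-Degeneracy Is Not Enough

Let the noises be independent standard Gaussians, and set

$$Z_1:=\eta_1,\qquad Z_2:=\eta_2,\qquad Z_3:=Z_2+Z_1\eta_3 .$$

Without interventions, no variable is independent of its own noise or determined by its parents. For $Z_3$, this follows from $\mathbb E[Z_3^2\mid\eta_3]=1+\eta_3^2$ and $\mathrm{Var}(Z_3\mid Z_1,Z_2)=Z_1^2$. Consider the invertible mixture $\hat{\mathbf Z}=(Z_1,Z_2,Z_3-Z_2)$ and three equally likely environments.

| Environment | $\mathbf Z^e$ | $\hat{\mathbf Z}^e$ | $\lVert\mathbf Z^e\rVert_{\mathrm{Var}}$ | $\lVert\hat{\mathbf Z}^e\rVert_{\mathrm{Var}}$ |
|---|---|---|---|---|
| $\mathrm{do}(Z_1=0)$ | $(0,\eta_2,\eta_2)$ | $(0,\eta_2,0)$ | 2 | 1 |
| $\mathrm{do}(Z_2=0)$ | $(\eta_1,0,\eta_1\eta_3)$ | $(\eta_1,0,\eta_1\eta_3)$ | 2 | 2 |
| $\mathrm{do}(Z_3=0)$ | $(\eta_1,\eta_2,0)$ | $(\eta_1,\eta_2,-\eta_2)$ | 2 | 3 |

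Every untargeted latent varies, Assumption 5 holds, and both sides of (1) equal 2. Yet $\hat Z_3=\eta_1\eta_3$ is not a multiple of any latent. The theorem would therefore be false if non-degeneracy were required only of the observational model.
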